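# Active versus Passive Causal Equalization of Multimode Quantum Channels: A Sharp Logarithmic Gap for Thermal Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare active and passive causal linear equalizers for a passive linear quantum channel with $n$ message modes and $n$ received modes. The message and the noise are thermal, each with one intensity common to all its modes, and the cost is the peak over frequency of the trace of the error spectrum. For scalar channels, Ugrinovskii and James gave a condition under which active filters do not outperform passive, possibly noncausal ones. We show that for causal filters and fixed intensities, the largest possible ratio of the passive optimum to the active optimum has order exactly $\log n$. The lower bound uses parallel scalar channels, each of which satisfies that condition whenever the noise is at least as intense as the message. For fixed $n\ge2$ and vanishing error, the largest ratio tends to $(2+\sigma_w^2)/(1+\sigma_w^2)$, where $\sigma_w^2$ is the noise intensity.

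## I. Introduction

A coherent equalizer is a quantum system that reconstructs the input field of a channel from its output. Passive equalizers can be built from cavities, beam splitters and phase shifters, whereas active ones need a source of energy. One would therefore like to know how much accuracy is lost by insisting on passivity.

Building on [2], Ugrinovskii and James [1] studied this question for scalar channels. For thermal fields with intensities $\sigma_b^2,\sigma_w^2$, they found that the best filter at each frequency is passive if
$$(1+\sigma_b^2)|G_{11}|\le 1+\sigma_b^2|G_{11}|^2+\sigma_w^2|G_{12}|^2, \tag{1}$$
where $G_{11},G_{12}$ are the responses of the channel to the message and the noise. Their filter need not be causal, and they left causality for future work. Causal passive equalizers were later designed by $J$-spectral factorization [3], semidefinite programming [4] and two-disk methods [5], with the largest eigenvalue of the error spectrum as the cost. Thien, Vuglar and Petersen [6] compared active and passive LQG designs in an example and observed a marginal difference. We know of no earlier general bound on the ratio of the two causal optima.

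We keep the trace cost of [1] and determine how much of its conclusion survives for causal filters and several modes. Let $\gamma_a$ and $\gamma_p$ be the active and passive optima. For thermal fields with fixed, mode-independent intensities we prove three results.

1. There are $n$-mode channels for which $\gamma_p/\gamma_a$ grows like $\log n$ (Theorem 1).
2. Every $n$-mode channel, minimum phase or not, satisfies $\gamma_p\le O(\log (2n))\,\gamma_a$ (Theorem 2).
3. For fixed $n\ge2$ and $\gamma_a\to0$, the worst ratio tends to $(2+\sigma_w^2)/(1+\sigma_w^2)$, which is $2$ for vacuum noise (Theorem 3).

Section II describes the channel, and Section III poses the two optimization problems. The theorems are proved in Section IV. Section V discusses their scope.

*Notation.* The symbols $^\#$ and $^\dagger$ denote the entrywise conjugate and the adjoint. We put $J=\mathrm{diag}(I,-I)$ and
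$$\Delta(H,T)(s)=\begin{bmatrix}H(s)&T(s)\\T(s^*)^\#&H(s^*)^\#\end{bmatrix}.$$
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $x_\pm=\max(\pm x,0)$ entrywise. A *stable* transfer function is proper and rational, with all poles in $\mathrm{Re}\,s<0$.

We identify the right half-plane with the unit disc through $\zeta=(s-1)/(s+1)$, so frequencies are points of the circle $\mathbb T$. An integral without a stated domain is the mean over $\mathbb T$. The Hardy spaces are $H_2$ and $H_\infty$. A *centered polynomial* is a polynomial in $\zeta$ with no constant term. If $f$ is one and $X\in H_\infty$, then $\int Xf=0$.

## II. A multimode model of a passive quantum channel

We use the model of [1]. The channel is a stable transfer function $G$, unitary on $\mathbb T$, acting on vectors of annihilation operators:
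$$\begin{bmatrix}y_b\\y_w\end{bmatrix}=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}\begin{bmatrix}b\\w\end{bmatrix}.$$
The message $b$ and the received field $y_b$ have $n$ components, and the noise $w$ has any finite number. The fields $b,w$ are independent thermal white noises with intensity matrices $\sigma_b^2I$ and $\sigma_w^2I$. Vacuum is allowed. Throughout,
$$N=1+\sigma_b^2,\qquad M=1+\sigma_w^2 .$$
On $\mathbb T$ we have $G_{11}G_{11}^\dagger+G_{12}G_{12}^\dagger=I$. We call $\max_{\mathbb T}\|G_{12}\|_2^2$ the *loss* of the channel. The channel is *minimum phase* if $G_{11}^{-1}$ is stable.

## III. Causal equalization by active and passive filters

A causal equalizer is a stable $\Xi=\Delta(H,T)$ satisfying the physical realizability condition $\Xi(s)J\Xi(-s^*)^\dagger=J$. Its inputs are $y_b$ and any finite number of vacuum fields $z$. Its first $n$ outputs form the estimate $\hat b$. It is *passive* if $T=0$.

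Partition $H,T$ accordingly. By the expression for the power spectrum density $P_{e,e}$ of $e=\hat b-b$ in [1, Section III],
$$\operatorname{tr}P_{e,e}=N\|I-H_{11}G_{11}\|_2^2+M\|H_{11}G_{12}\|_2^2+\|H_{12}\|_2^2+\operatorname{tr}(T_{11}\Psi T_{11}^\dagger), \tag{2}$$
where $\Psi\ge0$ does not depend on the filter. The *cost* of $\Xi$ is $\max_{\mathbb T}\operatorname{tr}P_{e,e}$. Let $\gamma_a$ be its infimum over all causal equalizers, and $\gamma_p\ge\gamma_a$ its infimum over the passive ones.

For a passive filter, $H_{12}H_{12}^\dagger=I-H_{11}H_{11}^\dagger$, and (2) becomes
$$\mathcal P(H_{11})=2\operatorname{Re}\operatorname{tr}(I-H_{11}G_{11})+\sigma_b^2\|I-H_{11}G_{11}\|_2^2+\sigma_w^2\|H_{11}G_{12}\|_2^2. \tag{3}$$

**Lemma 1.** *If $H_{11}\in H_\infty$ satisfies $\|H_{11}\|\le1$ and $\mathcal P(H_{11})\le\gamma$ a.e. on $\mathbb T$, then $\gamma_p\le\gamma$.*

*Proof.* The right side of (3) is convex in the matrix $H_{11}$. It is continuous in $\zeta$, uniformly over contractions. By Jensen's inequality, the Fejér means of $H_{11}$ are contractive polynomials with $\mathcal P\le\gamma+o(1)$ uniformly on $\mathbb T$. Multiply them by constants increasing to $1$. Every stable function that is a strict contraction on $\mathbb T$ is the $(1,1)$ block of a stable function unitary on $\mathbb T$ [3, Theorem 1], [4, Theorem 1]. This gives the required filters. ∎

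**Lemma 2.** *A minimum phase channel with loss at most $\theta<1$ has $\gamma_a\le M\theta/(1-\theta)$.*

*Proof.* We use the chain-scattering transform (see [7])
$$\Theta=\begin{bmatrix}G_{11}^{-1}&-G_{11}^{-1}G_{12}\\G_{21}G_{11}^{-1}&G_{22}-G_{21}G_{11}^{-1}G_{12}\end{bmatrix}.$$
It is stable and maps $(y_b,w)$ to $(b,y_w)$. Since $G$ is unitary on $\mathbb T$, $\Theta$ preserves the form $\mathrm{diag}(I_n,-I)$ there. Put
$$H(s)=\begin{bmatrix}\Theta_{11}(s)&0\\0&\Theta_{22}(s^*)^\#\end{bmatrix},\qquad T(s)=\begin{bmatrix}0&\Theta_{12}(s)\\\Theta_{21}(s^*)^\#&0\end{bmatrix}.$$
Then $\Delta(H,T)$ acts as $\Theta(s)$ on $(y_b,z^\#)$ and as $\Theta(s^*)^\#$ on $(y_b^\#,z)$, so it is a causal equalizer. For this filter, (2) equals $M\|G_{11}^{-1}G_{12}\|_2^2\le M\theta/(1-\theta)$. ∎

## IV. The main results

### A. Channels for which passivity costs a logarithmic factor

A passive filter cannot undo attenuation, and causality ties attenuation to phase. To show that no filter can keep both small in all modes, we test it against a vector polynomial.

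We first build this polynomial as a Hardy martingale [8] driven by a double-or-nothing game. We then move it to the circle by a lacunary substitution, as in Bourgain [9].

**Lemma 3.** *For all integers $d\ge4$ and $m\ge1$ there is a centered polynomial $f=x+iy$ with values in $\mathbb C^{md}$ such that*
$$\int|x_+|_\infty>\frac m2(\log d-5),\qquad \int|x_-|_\infty<3m,\qquad \int|y|<2\sqrt{md}. \tag{4}$$

*Proof.* The functions
$$\chi(\tau)=\frac2\pi\log\frac{1+\tau}{1-\tau},\qquad \psi(\eta)=-\log(1-\eta)$$
belong to $H_2$ and vanish at $0$. On $\mathbb T$, $\operatorname{Im}\chi$ takes each of the values $\pm1$ on a half circle, so $\int(\operatorname{Re}\chi)^2=1$. Also $\operatorname{Re}\psi\ge-\log2$ and $|\operatorname{Im}\psi|\le\pi/2$.

Let $\eta_1,\tau_1,\dots,\eta_m,\tau_m$, in this order, be independent uniform points of $\mathbb T$. Put $Y_0=1$, $Y_j=Y_{j-1}(1+\operatorname{Im}\chi(\tau_j))$ and $\psi_{jk}=\psi(e^{2\pi ik/d}\eta_j)$. For $1\le j\le m$ and $1\le k\le d$, define
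$$f_{jk}=Y_{j-1}\psi_{jk}+\sum_{l=j}^m(\operatorname{Im}\psi_{jk})\,Y_{l-1}\chi(\tau_l). \tag{5}$$
The imaginary part telescopes to $Y_m\operatorname{Im}\psi_{jk}$. Since $\mathbb EY_j=1$, we get $\mathbb E|y|\le\frac\pi2\sqrt{md}$.

Let $\bar Y=\max_{j<m}Y_j$ and $S=\sum_{l=1}^mY_{l-1}|\operatorname{Re}\chi(\tau_l)|$. The sequence $Y_j$ doubles until it drops to zero, so $\sum_{j<m}Y_j=2\bar Y-1$. Hence $\mathbb E\bar Y=(m+1)/2$, while $\mathbb ES\le m$.

For each $j$, one of the points $e^{2\pi ik/d}\eta_j$ is within $\pi/d$ of $1$. Therefore
$$|x_+|_\infty\ge\bar Y\log\frac d\pi-\frac\pi2S,\qquad |x_-|_\infty\le\bar Y\log2+\frac\pi2S .$$
As $\pi+\log\pi<5$, the inequalities (4) hold with $\mathbb E$ in place of $\int$.

Each summand of (5) is a bounded function of some variables times an $H_2$ function of a later variable, and the latter vanishes at $0$. Approximate the first factor in $L_1$ by a trigonometric polynomial, and the second by a Taylor polynomial, closely enough to keep the strict inequalities. In each resulting monomial, the last nonzero exponent is positive.

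Now replace the $l$-th variable by $\zeta^{L^l}$. For a large integer $L$ this gives a centered polynomial. Under this substitution, the mean over $\mathbb T$ of any continuous function on $\mathbb T^{2m}$ tends to its expectation as $L\to\infty$, as one checks on characters. Thus (4) holds for large $L$. ∎

The next lemma places the loss, at each frequency, in the mode where a given function is largest.

**Lemma 4.** *Let $x:\mathbb T\to\mathbb R^n$ be continuous, $0<\theta<1$ and $\nu<\int|x_+|_\infty$. There is a minimum phase channel made of $n$ parallel scalar channels, with $G=I$ at $s=\infty$, $G_{11}=\mathrm{diag}(g_k)$ and $G_{12}=\mathrm{diag}(c_k)$, such that*
$$\sum_k|c_k|^2\le\theta\ \text{ on }\mathbb T,\qquad \int\sum_k|c_k|^2(x_k)_+>\theta\nu .$$

*Proof.* Partition $\mathbb T$ into measurable sets $E_k$ on which $(x_k)_+=|x_+|_\infty$, and delete a short arc around $\zeta=1$. Mollify the vector of their indicators and multiply it by a constant slightly below $\sqrt\theta$. Approximate the result uniformly by trigonometric polynomials vanishing at $1$, and multiply by a power of $\zeta$. This gives polynomials $c_k$ that satisfy both inequalities and vanish at $\zeta=1$.

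By the Fejér–Riesz theorem, $1-|c_k|^2=|g_k|^2$ on $\mathbb T$ for a polynomial $g_k$ with no zeros in the closed disc. Normalize it to equal $1$ at $\zeta=1$. For large $l$, the matrix
$$\begin{bmatrix}g_k&c_k\\-\zeta^l\bar c_k&\zeta^l\bar g_k\end{bmatrix}$$
is a polynomial, is unitary on $\mathbb T$, and equals $I$ at $\zeta=1$. Take it as the $k$-th channel. ∎

Consider any causal passive filter of cost $\gamma$ for such a channel. It may couple the modes. Let $h_k$ be the diagonal entries of $H_{11}$, and put
$$X_k=1-h_kg_k\in H_\infty,\qquad v_k=2\operatorname{Re}X_k=|X_k|^2+1-|h_kg_k|^2 .$$
From $|h_k|\le1$ and (3) we obtain, on $\mathbb T$,
$$v_k\ge|X_k|^2+|c_k|^2,\qquad \sum_kv_k+\sigma_w^2\sum_k|h_kc_k|^2\le\gamma. \tag{6}$$

**Theorem 1.** *For every $n$ and $0<\theta<1$ there is a minimum phase channel, made of $n$ parallel scalar channels and with loss at most $\theta$, such that for all intensities*
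$$\gamma_a\le\frac{M\theta}{1-\theta},\qquad \gamma_p\ge\frac\theta{20}\big(\log(n\theta)-21\big).$$

*Proof.* We may assume $n\theta>e^{21}$. Put $d=\lfloor\sqrt{n\theta/2}\rfloor$ and $m=\lceil d/\theta\rceil$, so that $md\le n$. Take $f$ from Lemma 3, padded with zeros, and apply Lemma 4 with $\nu=\frac m2(\log d-5)$. Lemma 2 gives the bound on $\gamma_a$.

For a passive filter of cost $\gamma$, (4) and (6) give
$$0=2\operatorname{Re}\int\sum_kX_kf_k=\int\sum_k\big(v_kx_k-2y_k\operatorname{Im}X_k\big)\ge\frac{\theta m}2(\log d-5)-3m\gamma-4\sqrt{\gamma md}.$$
Divide by $m$ and use $4\sqrt{\gamma d/m}\le4\sqrt{\gamma\theta}\le2\gamma+2\theta$. This yields $\gamma\ge\frac\theta{20}(2\log d-18)$. Finally, $d^2\ge n\theta/8$. ∎

**Remark 1.** If $N\le2M$, in particular if $\sigma_b\le\sigma_w$, each scalar channel in Theorem 1 satisfies (1). Indeed, (1) reads $N|g|(1-|g|)\le M(1-|g|^2)$. Moreover, by (3), the noncausal passive filter $H(s)=G(-s^*)^\dagger$ has cost at most $(M+1)\theta+\sigma_b^2\theta^2$. So the logarithm disappears when either passivity or causality is dropped.

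**Remark 2.** The gap does not come from the operator ordering in $P_{e,e}$. The error of the filter in Lemma 2 is $G_{11}^{-1}G_{12}(w-z^\#)$, which commutes with its adjoint. Symmetric ordering leaves its cost unchanged, and reduces the cost of any other filter by at most a factor of two.

### B. A matching upper bound for arbitrary channels

We shall turn an active filter into a passive one by following it with a causal attenuator close to the identity (Lemma 8). Scalar analytic cut-offs with errors measured in integral norms go back to Havin; see [10]. Here the cut-off is a matrix, and its trace must be controlled at every frequency.

We begin with a standard duality principle, closely related to [11], [12].

**Lemma 5.** *Let $\mathcal K_\zeta$, $\zeta\in\mathbb T$, be a measurable, uniformly bounded family of nonempty compact convex sets of $n\times n$ matrices. Suppose that*
$$\int\max_{F\in\mathcal K_\zeta}\operatorname{Re}\operatorname{tr}(FZ(\zeta))\ge0$$
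*for every centered matrix polynomial $Z$. Then some $F\in H_\infty$ satisfies $F(\zeta)\in\mathcal K_\zeta$ a.e.*

*Proof.* The measurable selections form a nonempty, convex, weakly compact subset of $L_2$. If it misses $H_2$, some functional $F\mapsto\operatorname{Re}\int\operatorname{tr}(FZ)$ is negative on it and zero on $H_2$. Then $Z\in H_2$ and $Z(0)=0$. Choosing a measurable pointwise maximizer shows that the displayed integral is negative. It remains negative for a Taylor polynomial of $Z$, a contradiction. ∎

We verify the hypothesis of Lemma 5 with a specially built subharmonic function, following the method of Pichorides [13]. The exponentially small term in the next lemma will be incurred once per mode. This is the source of the factor $\log n$.

**Lemma 6.** *For $0<\alpha\le1/2$ there is a continuous subharmonic function $U$ on $\mathbb C$ with*
$$-(\xi+2)_+^2-e^{-1/\alpha}\le U(\xi+i\phi)\le-\xi_+^2+(\phi^2-\alpha^2)_+ .$$

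*Proof.* For $q=\xi+i\phi$ in the strip $|\phi|\le\alpha$, let $\kappa(q)=2/(1+e^{-q/\alpha})$. Since $\operatorname{Re}e^{-q/\alpha}>0$ there,
$$0\le\operatorname{Re}\kappa(q)\le2\min(1,e^{\xi/\alpha}).$$
Also $\operatorname{Re}\kappa(q)+\operatorname{Re}\kappa(-\bar q)=2$.

The function $W(q)=\operatorname{Re}\int_0^\infty t\,\kappa(q-t)\,dt$ is harmonic, even in $\phi$ and increasing in $\xi$. It satisfies $W_{\xi\xi}=\operatorname{Re}\kappa$ and $0\le W\le2\alpha^2e^{\xi/\alpha}$. Integrating the identity for $\kappa$ twice gives $W(q)+W(-\bar q)=\xi^2+2W(i\phi)$. Hence $0\le W-\xi_+^2\le4\alpha^2\le1$. Treating $\xi\ge-1$ and $\xi<-1$ separately, we find
$$\xi_+^2\le W\le(\xi+2)_+^2+e^{-1/\alpha}.$$

Define
$$U(\xi+i\phi)=-W\big(\xi+i\min(|\phi|,\alpha)\big)+(\phi^2-\alpha^2)_+ .$$
It obeys the stated bounds. It is harmonic inside the strip and has Laplacian $2-\operatorname{Re}\kappa(\xi+i\alpha)\ge0$ outside. Across $|\phi|=\alpha$, its outward derivative jumps from $\int_0^\alpha\operatorname{Re}\kappa(\xi+it)\,dt\le2\alpha$ to $2\alpha$. So $U$ is subharmonic. ∎

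For the rest of this subsection, $p=\log(8n)>2$.

**Lemma 7.** *Let $Z$ be a centered $n\times n$ polynomial with eigenvalues $\lambda_k(\zeta)$, and let $r\ge1$, $\delta>0$. There is a continuous function $V$ on $\mathbb T$ with $\int V\ge-\delta$ and the following property. At each point of $\mathbb T$, for all $\mu\ge0$ and all $\beta_k\in[0,1]$ with $\sum\beta_k\le r$,*
$$\sum_k\beta_k|\mu+\lambda_k|+2V\le361D+4321\,rp\mu, \tag{7}$$
*where $D=\sum_kD_k$ and $D_k=|\mu+\lambda_k|-\operatorname{Re}(\mu+\lambda_k)$.*

*Proof. Step 1: one scale.* For $t>0$ and $\lambda\in\mathbb C$, let $q^2=t^2+\lambda$, $\xi_t=|\operatorname{Re}q|$ and $\phi_t=|\operatorname{Im}q|$. Thus
$$2\xi_t^2=|t^2+\lambda|+\operatorname{Re}(t^2+\lambda),\qquad 2\phi_t^2=|t^2+\lambda|-\operatorname{Re}(t^2+\lambda).$$
As functions of $t^2$, both $\xi_t^2$ and $\phi_t^2$ are $1$-Lipschitz, and $\phi_t^2$ is nonincreasing. In particular, $\xi_{2t}\le\xi_t+2t$.

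Take $U$ from Lemma 6 with $\alpha=1/p$, and put
$$u_t(\lambda)=t^2\big[U(q/t-6)+U(-q/t-6)\big].$$
Then
$$-(\xi_t-4t)_+^2-2t^2e^{-p}\le u_t\le-(\xi_t-6t)_+^2+2(\phi_t^2-\alpha^2t^2)_+ . \tag{8}$$

Define a norm on $\mathbb R^n$ by
$$|v|_*=\min_{v=v'+v''}\big(6p|v'|_\infty+|v''|/\sqrt r\big).$$
It is symmetric and nondecreasing in each $|v_k|$. On the closed disc, set
$$S_t=\sum_ku_t(\lambda_k),\qquad \rho_t=t^{-1}\big|(\phi_t(\lambda_k))_{k=1}^n\big|_* .$$

These functions are continuous and subharmonic. To see this, recall that finite sets are removable for continuous subharmonic functions. Thus $u_t$ and $\phi_t$ are subharmonic in $\lambda$. Off a finite set of $\zeta$, the eigenvalues have local holomorphic branches. Finally, on nonnegative vectors, $|\cdot|_*$ is a supremum of linear forms with nonnegative coefficients.

Note that $\rho_{2t}\le\rho_t/2$. Suppose that $\rho_t\le3$ at some point. Then $\sum_k(\phi_t(\lambda_k)-\alpha t/2)_+^2\le9rt^2$ there. Since $(a^2-1)_+\le\frac43(a-\frac12)_+^2$ for $a\ge0$, the upper bound in (8) gives
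$$S_t\le-\sum_k(\xi_t(\lambda_k)-6t)_+^2+24rt^2. \tag{9}$$
The lower bound in (8) at scale $2t$, with $\xi_{2t}-8t\le\xi_t-6t$ and $8ne^{-p}=1$, then gives
$$S_{2t}\ge S_t-25rt^2. \tag{10}$$

*Step 2: gluing the scales.* Choose $t_0>0$ with $61rt_0^2\le\delta$. Let $t,t'$ range over $\{t_0,2t_0,4t_0,\dots,t_1\}$, where $t_1$ is so large that $\rho_{t_1}<2$ on the closed disc. Put
$$V_t=S_t-60rt^2+180r\sum_{t'<t}t'^2(\rho_{t'}-1)_+,\qquad V=\max\{V_t:\rho_t<3\}.$$
Each $V_t$ is subharmonic. Where $5/2\le\rho_t\le3$, we have $t<t_1$, and (10) gives
$$V_{2t}-V_t\ge rt^2(180\rho_t-385)>0 .$$

Fix $\zeta_0$ and let $\mathcal T=\{t:\rho_t(\zeta_0)<3\}$. Near $\zeta_0$, every scale in $\mathcal T$ takes part in the maximum. Any other scale that takes part has $\rho_t(\zeta_0)=3$. For such a scale, $2t\in\mathcal T$ and $V_{2t}>V_t$ near $\zeta_0$. Hence $V=\max_{t\in\mathcal T}V_t$ near $\zeta_0$.

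It follows that $V$ is continuous on the closed disc and subharmonic inside. At $\zeta=0$ all eigenvalues vanish, so $\rho_{t_0}=0$. By (8),
$$\int V\ge V(0)\ge V_{t_0}(0)\ge-61rt_0^2\ge-\delta .$$

*Step 3: the pointwise bound.* The monotonicity and Lipschitz properties in Step 1 give
$$\phi_t(\lambda_k)\le\sqrt{D_k/2}+\sqrt\mu\,\mathbf 1_{t<\sqrt\mu}.$$
With $a=\sqrt{D/(2r)}$, it follows that
$$t^2(\rho_t-1)_+\le6p\sqrt\mu\,t\,\mathbf 1_{t<\sqrt\mu}+at\,\mathbf 1_{t<a}.$$
The sum of the right side over the scales is at most $12p\mu+D/r$.

Next, $\operatorname{Re}\lambda\le\xi_t^2\le2(\xi_t-6t)_+^2+72t^2$. So when $\rho_t<3$, (9) implies
$$\sum_k\beta_k\operatorname{Re}\lambda_k+2S_t\le120rt^2 .$$
Taking the scale at which $V=V_t$, we obtain
$$\sum_k\beta_k\operatorname{Re}\lambda_k+2V\le360(12rp\mu+D).$$
Since $|\mu+\lambda_k|=D_k+\mu+\operatorname{Re}\lambda_k$, this proves (7). ∎

For a contraction $F$, write $d(F)=(2\operatorname{Re}\operatorname{tr}(I-F))^{1/2}$. Then
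$$\|I-F\|_2\le d(F),\qquad d(FF')\le d(F)+d(F'). \tag{11}$$
The first inequality holds because $\|F\|_2^2\le n$. The second follows from the first, the Cauchy–Schwarz inequality and the identity $I-FF'=(I-F)+(I-F')-(I-F)(I-F')$.

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. Let $A$ be a measurable $n\times n$ function on $\mathbb T$ with $A\ge I$ and $\operatorname{tr}(A-I)\le a$. Then some $F\in H_\infty$ satisfies $\|FA\|\le1$ and $d(F)^2\le C_1pa$ a.e.*

*Proof.* We may assume $a>0$. Put $\epsilon_0=1/361$.

*Step 1: the case $A\le(1+\epsilon_0)I$.* Let $c=4321pa$ and
$$\mathcal K_\zeta=\{F:\|FA(\zeta)\|\le1,\ \operatorname{Re}\operatorname{tr}(I-F)\le c\}.$$
The matrix $A^{-1}$ belongs to this set and satisfies the trace constraint strictly. By Lagrange duality,
$$\max_{F\in\mathcal K_\zeta}\operatorname{Re}\operatorname{tr}(FZ)=\inf_{\mu\ge0}\Big(\|A^{-1}(\mu I+Z)\|_1-(n-c)\mu\Big). \tag{12}$$

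At a fixed $\zeta$, write $Z=O\Lambda O^\dagger$ and $A^{-1}O=O'R$, where $O,O'$ are unitary and $\Lambda,R$ are upper triangular. Put $|R_{kk}|=e^{-a_k}$. The moduli of the eigenvalues of $R$ lie between its extreme singular values, so $0\le a_k\le\epsilon_0$. Also $\sum a_k=\log\det A\le a$. The trace norm dominates the sum of the moduli of the diagonal entries, so
$$\|A^{-1}(\mu I+Z)\|_1=\|R(\mu I+\Lambda)\|_1\ge\sum_k(1-a_k)|\mu+\lambda_k| .$$

Let $\epsilon=\min(\epsilon_0,a)$, and apply Lemma 7 with $r=a/\epsilon$ and $\beta_k=a_k/\epsilon$. Since $\sum_k|\mu+\lambda_k|=n\mu+\operatorname{Re}\operatorname{tr}Z+D$, the expression minimized in (12) is at least
$$\operatorname{Re}\operatorname{tr}Z+c\mu+D-\epsilon(361D+4321rp\mu-2V)\ge\operatorname{Re}\operatorname{tr}Z+2\epsilon V .$$
The right side does not depend on $\mu$, and its mean is at least $-2\epsilon\delta$. As $\delta$ is arbitrary, Lemma 5 gives $F\in H_\infty$ with $\|FA\|\le1$ and $d(F)^2\le8642pa$.

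*Step 2: the general case.* Put $A_0=A$. Given $A_j$, apply Step 1 to the spectral truncation $A_j'=\min(A_j,1+\epsilon_0)$ to obtain $F_j$, and put
$$A_{j+1}=\max\big((F_jA_j^2F_j^\dagger)^{1/2},1\big).$$
In the product $F_jA_j=(F_jA_j')\big((A_j')^{-1}A_j\big)$, the first factor is a contraction. The ordered singular values therefore satisfy
$$s_k(A_{j+1})\le\max\big(1,\,s_k(A_j)/(1+\epsilon_0)\big).$$
Hence $\operatorname{tr}(A_j-I)\le a(1+\epsilon_0)^{-j}$, and we use this bound when choosing $F_j$. Moreover $A_l=I$ once $(1+\epsilon_0)^l\ge1+a$.

The product $F=F_{l-1}\cdots F_0$ satisfies $FA^2F^\dagger\le A_l^2=I$. By (11),
$$d(F)\le\sqrt{8642pa}\,\sum_{j\ge0}(1+\epsilon_0)^{-j/2}.\qquad ∎$$

**Theorem 2.** *There is an absolute constant $C$ such that every $n$-mode channel of Section II satisfies*
$$\gamma_p\le C\max(1,N/M)\log(8n)\,\gamma_a .$$

*Proof.* Take a causal equalizer of cost $\gamma$. Put $E=I-H_{11}G_{11}$, $Q=H_{11}G_{12}$ and $\epsilon=\gamma/\min(N,M)$. By (2), on $\mathbb T$,
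$$\|E\|_2^2+\|Q\|_2^2\le\epsilon,\qquad M\|Q\|_2^2\le\gamma .$$

We first apply one Newton step for inversion, setting $H'=(I+E)H_{11}$. Then $H'G_{11}=I-E^2$ and $H'G_{12}=(I+E)Q$, so
$$H'H'^\dagger=(I-E^2)(I-E^2)^\dagger+(I+E)QQ^\dagger(I+E)^\dagger .$$
Let
$$B=EE^\dagger+E^\dagger E+2QQ^\dagger,\qquad S=\begin{bmatrix}E^2&\sqrt2\,EQ\end{bmatrix},\qquad A=(I+B+SS^\dagger)^{1/2}.$$
The inequalities $(E+E^\dagger)^2\ge0$ and $(I-E)QQ^\dagger(I-E)^\dagger\ge0$ show that $H'H'^\dagger\le A^2$. Also $EE^\dagger\le A^2$. By the triangle and Hölder inequalities,
$$\operatorname{tr}A=\big\|\begin{bmatrix}(I+B)^{1/2}&S\end{bmatrix}\big\|_1\le n+\tfrac12\operatorname{tr}B+\|E\|_2^2+\sqrt2\|E\|_2\|Q\|_2\le n+3\epsilon .$$

Take $F$ from Lemma 8 with $a=3\epsilon$. Then $F$, $FE$ and $FH'$ are contractions, and so is $K=FH'G_{11}=F-FE^2$. We have
$$d(K)^2\le d(F)^2+2\|E\|_2^2\le(3C_1p+2)\epsilon,\qquad \|FH'G_{12}\|_2\le2\|Q\|_2 .$$
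By (3) and (11), $\mathcal P(FH')\le N(3C_1p+2)\epsilon+4\gamma$. Apply Lemma 1 and let $\gamma\downarrow\gamma_a$. ∎

Taking $\theta=1/2$ in Theorem 1, we conclude that
$$\frac{\log n-22}{40M}\le\sup\frac{\gamma_p}{\gamma_a}\le C\max(1,N/M)\log(8n),$$
where the supremum is over all $n$-mode channels with $\gamma_a>0$.

### C. A fixed number of modes and small error: the exact constant

The gap is already present for two modes. To find its size we need an inequality for odd functions. It resembles the $\Phi$-inequalities of Maz'ya [14] and Stolyarov [15], with harmonic conjugation in place of fractional integration.

**Lemma 9.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be continuous, odd and positively homogeneous of degree one. For every $\delta>0$ there is $C_\delta$ such that every centered polynomial $x+iy$ with values in $\mathbb C^m$ satisfies*
$$\Big|\int\Phi(x)\Big|\le\delta\int|x|+C_\delta\int|y|. \tag{13}$$

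*Proof.* Let $\ell(t)=t\log|t|$. For scalar $q=x+iy$ with $y\ge0$, put $\Lambda(q)=\operatorname{Re}(q\log(-iq))$, and extend $\Lambda$ evenly in $y$. Then
$$|\Lambda(q)-\ell(x)|\le(1+\pi/2)|y|,$$
and $|\partial_y\Lambda|\le\pi/2$ off the real axis. Both functions $\frac\pi2|y|\pm\Lambda$ are therefore subharmonic, and they vanish at $0$. For scalar centered polynomials this gives $|\int\ell(x)|\le(1+\pi)\int|y|$.

Let $\mathcal F$ be the span of the linear functions and the functions
$$x\mapsto\ell(u\cdot x)+\ell(u'\cdot x)-\ell((u+u')\cdot x),\qquad u,u'\in\mathbb R^m .$$
Its members are odd and homogeneous of degree one, and satisfy (13) with $\delta=0$. It remains to show that $\mathcal F$ is dense in the odd continuous functions on the unit sphere.

Let an odd signed measure $\nu$ on the sphere annihilate $\mathcal F$. The function $u\mapsto\int_{|x|=1}\ell(u\cdot x)\,d\nu(x)$ is continuous and additive, hence linear. So it is orthogonal to $\partial^\beta e^{-|u|^2/2}$ for each multi-index $\beta$ of odd order $k\ge3$.

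For $|x|=1$, integration by parts gives
$$\int_{\mathbb R^m}\ell(u\cdot x)\,\partial^\beta e^{-|u|^2/2}\,du=b_k\,x^\beta ,$$
where $b_k$ is a nonzero multiple of the pairing of the distribution $\ell^{(k)}$ with $e^{-t^2/2}$. Since $\ell''=\mathrm{p.v.}\,1/t$, the Fourier transform of $\ell^{(k)}$ is a nonzero multiple of $|\omega|^{k-2}$. Thus $b_k\ne0$.

All odd moments of $\nu$ of order at least three therefore vanish. The first moments vanish because $\mathcal F$ contains the linear functions, and the even moments because $\nu$ is odd. Hence $\nu=0$, and density follows from the Hahn–Banach theorem. ∎

**Theorem 3.** *Fix $n\ge2$ and the intensities. With the supremum taken over the $n$-mode channels of Section II,*
$$\lim_{\epsilon\downarrow0}\ \sup\Big\{\frac{\gamma_p}{\gamma_a}:0<\gamma_a\le\epsilon\Big\}=\frac{2+\sigma_w^2}{1+\sigma_w^2}.$$

*Proof. Lower bound.* Let $\theta>0$ be small. Harmonic conjugation is unbounded on $L_1$, so there is a scalar centered polynomial $f=x+iy$ with $\int|x|=1$ and $\int|y|\le\theta$. Apply Lemma 4 to $(x,-x,0,\dots,0)$ with $\nu=1-\theta$.

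Consider a passive filter of cost $\gamma\le(M+1)\theta$. By (6), $|X_k|\le\sqrt\gamma$, so $|h_k|\ge1-\sqrt\gamma$. With $\beta=2+\sigma_w^2(1-\sqrt\gamma)^2$, (6) also gives
$$v_1-v_2\ge\beta|c_1|^2-\gamma,\qquad v_2-v_1\ge\beta|c_2|^2-\gamma .$$
Use the first inequality where $x>0$ and the second where $x<0$. Then
$$0=2\operatorname{Re}\int(X_1-X_2)f\ge\beta\theta(1-\theta)-\gamma-4\theta\sqrt\gamma .$$
Hence $\gamma_p\ge(M+1-o(1))\theta$ as $\theta\to0$. Theorem 2 and Lemma 2 give $0<\gamma_a\le M\theta/(1-\theta)$. So the limit is at least $(M+1)/M$.

*Upper bound.* Let a channel have loss $\theta$ and an equalizer of cost $\gamma<1$. By (2), $\|I-H_{11}G_{11}\|\le\sqrt\gamma$ on $\mathbb T$. A Neumann series shows that $G_{11}^{-1}\in H_\infty$ and $\|H_{11}^{-1}\|\le(1-\sqrt\gamma)^{-1}$. Using (2) again, $M(1-\sqrt\gamma)^2\theta\le\gamma$. It therefore suffices to prove that $\gamma_p\le(M+1+o(1))\theta$ as $\theta\to0$, uniformly over minimum phase channels.

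Fix $\delta>0$. Take $C_\delta$ from Lemma 9 for the odd function $\Phi=\lambda_{\min}+\lambda_{\max}$ on the Euclidean space of Hermitian $n\times n$ matrices. Put
$$L=I-G_{11}^\dagger G_{11},\qquad L'=L+\frac{\theta-\operatorname{tr}L}{n}I .$$
Then $L'\ge L\ge0$ and $\operatorname{tr}L'=\theta$. Let $\mathcal K_\zeta$ consist of the matrices
$$L'(\zeta)+\theta(R+\delta E+iC_\delta E'),$$
where $R\ge0$, $\operatorname{tr}R=1$, and $E,E'$ are Hermitian with $\|E\|_2,\|E'\|_2\le1$.

For $Z=x+iy$ with $x,y$ Hermitian,
$$\max_{X\in\mathcal K_\zeta}\operatorname{Re}\operatorname{tr}(XZ)\ge\theta\big(\Phi(x)+\delta\|x\|_2+C_\delta\|y\|_2\big).$$
By Lemmas 9 and 5, some $X\in H_\infty$ satisfies $X(\zeta)\in\mathcal K_\zeta$ a.e. Put $F=(1-\delta\theta)I-X/2$. With implied constants depending only on $n$ and $\delta$,
$$I-F^\dagger F\ge L+\big(\delta\theta-O(\theta^2)\big)I,\qquad 2\operatorname{Re}\operatorname{tr}(I-F)\le(2+3n\delta)\theta,\qquad \|I-F\|_2=O(\theta).$$
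For small $\theta$, the first inequality gives $F^\dagger F\le G_{11}^\dagger G_{11}$, so $FG_{11}^{-1}$ is a contraction. Lemma 1 and (3) yield
$$\gamma_p\le(2+\sigma_w^2+3n\delta)\theta+\sigma_b^2\,O(\theta^2).$$
Since $\delta$ is arbitrary, the proof is complete. ∎

## V. Conclusions

For the trace cost, the optimality of passive filters found in [1] does not extend to causal equalization of several modes. With thermal fields of fixed, mode-independent intensities, the worst ratio of the passive to the active optimum has order $\log n$. For any fixed $n\ge2$, its small-error limit is $(2+\sigma_w^2)/(1+\sigma_w^2)$.

The constants in Theorems 1 and 2 are crude, and the explicit bound of Theorem 1 is informative only for very large $n$. We place no bound on the number of internal oscillators, and the channels constructed here have many. The size of the gap for channels of prescribed order is not determined here, nor is its size for squeezed inputs or for filters allowed a decision delay.

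## References

[1] V. Ugrinovskii and M. R. James, "Active versus passive coherent equalization of passive linear quantum systems," arXiv:1910.06462, 2019.

[2] V. Ugrinovskii and M. R. James, "Wiener filtering for passive linear quantum systems," *Proc. American Control Conference*, 2019; arXiv:1901.09494.

[3] V. Ugrinovskii and M. R. James, "Coherent equalization of linear quantum systems," arXiv:2211.06003, 2022.

[4] V. Ugrinovskii and M. R. James, "Design of coherent passive quantum equalizers using robust control theory," arXiv:2308.15805, 2023.

[5] V. Ugrinovskii and S. Xiao, "A two-disk approach to the synthesis of coherent passive equalizers for linear quantum systems," arXiv:2502.01332, 2025.

[6] R. T. Y. Thien, S. L. Vuglar and I. R. Petersen, "A coherent LQG approach to quantum equalization," arXiv:2304.01413, 2023.

[7] H. Kimura, *Chain-Scattering Approach to $H^\infty$ Control*, Birkhäuser, 1997.

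[8] D. J. H. Garling, "On martingales with values in a complex Banach space," *Math. Proc. Cambridge Philos. Soc.*, vol. 104, 1988.

[9] J. Bourgain, "Some remarks on Banach spaces in which martingale difference sequences are unconditional," *Ark. Mat.*, vol. 21, 1983.

[10] J. Bourgain, "New Banach space properties of the disc algebra and $H^\infty$," *Acta Math.*, vol. 152, 1984.

[11] H. Alexander and J. Wermer, "Polynomial hulls with convex fibers," *Math. Ann.*, vol. 271, pp. 99–109, 1985.

[12] Z. Słodkowski, "Polynomial hulls with convex sections and interpolating spaces," *Proc. Amer. Math. Soc.*, vol. 96, pp. 255–260, 1986.

[13] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Math.*, vol. 44, 1972.

[14] V. Maz'ya, "Estimates for differential operators of vector analysis involving $L^1$-norm," arXiv:0808.0414, 2008.

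[15] D. Stolyarov, "Fractional integration of summable functions: Maz'ya's $\Phi$-inequalities," arXiv:2109.08014, 2021.
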